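\documentclass[english,10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defin}{Definition}[section]
\newcounter{hypA}
\newenvironment{hypA}{\refstepcounter{hypA}\begin{itemize}
  \item[({\bf A\arabic{hypA}})]}{\end{itemize}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}

\begin{document}

\begin{center}
{\Large \textbf{Signed ABC Kernels and the Simulation Cost of\\[2pt] Smoothing in High Dimensions}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask whether approximate Bayesian computation (ABC) can smooth a $d$-dimensional hidden Markov model with polynomially many simulations, using the same weights for all coordinates. The observations are taken to be coordinatewise, with Lipschitz densities bounded above and below. For independent mixing coordinates, particle smoothers with non-negative weights and state-dynamics proposals need exponentially many particles to improve on the prior mean by a fixed amount. We construct a signed kernel, which in its basic form is a polynomial in the number of coordinates that meet the tolerance, and prove two optimality results for it. Both compare it with all adaptive algorithms that can only simulate the model. First, fix the horizon and the tolerance, and consider the problems whose interpolation from the prior to the ABC smoother is zero-free and bounded by one on a given convex complex domain. If the number of simulator calls $B$ satisfies $d^k\ll B\ll d^{k+1}$, the minimax error for the ABC smoother converges to exactly $\lambda^{k+1}$, where $\lambda<1$ is a conformal invariant of the domain, and the signed kernel attains this limit. Second, for mixing coordinates with sufficiently weak summable interactions, which may be dense and unknown, the kernel estimates exact smoothed sums of local functions over $n+1$ time steps, to accuracy $\delta$ per step, with $(n+1)d^{O(\log(1/\delta))}$ calls. For small $\delta$ and $d\geq\log^2(1/\delta)$, the order of this exponent cannot be improved.
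\end{abstract}

\section{Introduction}\label{sec:intro}

A hidden Markov model (HMM) consists of an unobserved Markov chain $\{X_p\}_{p\geq 0}$ and of observations $\{Y_p\}_{p\geq 0}$ that are independent given the chain. Here both have $d$ coordinates, and $d$ is large. We call $a=(p,j)\in\Lambda:=\{0,\dots,n\}\times\{1,\dots,d\}$ a \emph{site}. Each $X_a$ takes values in a Borel subset $\mathsf{X}$ of a Euclidean space. Given the chain, the $Y_a$ are independent, with densities $g_a(X_a,\cdot)$ on $[0,1]$. For a fixed record $y_{0:n}$ we wish to compute
\begin{equation}
\E[\V_n(X_{0:n})|y_{0:n}],\qquad \V_n(x_{0:n})=\sum_{p=0}^n v_p(x_{p-1:p}),\label{eq:target}
\end{equation}
with $v_0$ a function of $x_0$ alone. The chain and the observations can be simulated, but their densities cannot be evaluated.

Martin, Jasra, Singh, Whiteley and McCoy \cite{martin} treated the case where only the observation density is unavailable. They replaced \eqref{eq:target} by an ABC approximation with tolerance $\epsilon$, computed that by sequential Monte Carlo (SMC), and bounded both errors, with constants that depend on the dimension. In their experiments with $d=5$ and $d=10$, ABC was more accurate than SMC with the exact likelihood. They suggested that ABC may be exempt from the exponential growth in the number of particles that SMC requires. This raises a question about the ABC kernel. The kernel gives each simulation one weight, according to how well its pseudo-observations match the data, and that weight serves for all $d$ coordinates. Is there a kernel for which polynomially many simulations suffice, and what accuracy does a given polynomial buy?

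Existing results point towards a negative answer. Importance sampling needs a sample size exponential in a relative entropy \cite{chatterjee}, particle filters collapse as $d$ grows \cite{bengtsson,snyder}, and the asymptotic variance of forward smoothing is exponential in $d$ even for independent coordinates \cite{finke}. The rate of convergence of ABC has an exponent of order $1/d$ \cite{barber}, and the bound on the ABC filtering bias in \cite{bcjw} worsens with the dimension. The established remedies need more than a simulator. Tempering has polynomial cost for product targets \cite{bcj}, but uses Markov kernels that leave the intermediate distributions invariant. Localized filters and smoothers \cite{rvh,finke,ionides,ning} use different weights in different regions. Their error bounds can be dimension-free, but they require known neighbourhoods and grow exponentially with the size of these. Signed weights occur in regression-adjusted and kernel ABC \cite{beaumont,nakagome}. We know of no result, for those or other global weights, that gives a cost polynomial in $d$ for smoothing interacting models.

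Our aims are to
\begin{enumerate}
\item construct a kernel whose cost, at any fixed accuracy, is polynomial in $d$ under the conditions stated below
\item compare it with every other algorithm that has access to the same simulators.
\end{enumerate}

For point 1., we join the prior expectation to the ABC smoothing expectation by a rational function $F(s)$, $0\leq s\leq1$. Simulations from the prior estimate $F$ well for $|s|$ of order $d^{-1/2}$, so that about $d^k$ of them determine its first $k$ derivatives at the origin. Extrapolating from these to $s=1$ amounts to using a signed kernel. For point 2., we show that there are models in which no algorithm can learn the next derivative from $o(d^{k+1})$ simulations.

Under the bounds (A\ref{hyp:obs}) on the observation densities, we prove the following.
\begin{itemize}
\item For independent mixing coordinates, non-negative weights on $N$ particles drawn from the state dynamics improve on the prior mean by at most $O(\sqrt{\log N/d})$ per time step (Theorem \ref{theo:positive}).
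\item Over the problems for which $F$ has a zero-free denominator and is bounded by one on a convex domain $\Omega$, with $n$ and $\epsilon$ fixed, the minimax error for the ABC smoother with $d^\gamma$ simulator calls tends to $\lambda^{\lceil\gamma\rceil}$ for every non-integer $\gamma>0$. Here $\lambda$ depends only on $\Omega$. The signed kernel attains this limit (Theorem \ref{theo:exact}).
\item For mixing coordinates with weak summable interactions and local functions $v_p$, as in (A\ref{hyp:weak}), the ABC error is $O((n+1)\epsilon)$ uniformly in $d$ (Theorem \ref{theo:abc}). The minimax number of calls for accuracy $(n+1)\delta$ in \eqref{eq:target} lies between $d^{c\log(1/\delta)}$ and $(n+1)d^{C\log(1/\delta)}$, for small $\delta$ and $d\geq\log^2(1/\delta)$ (Theorem \ref{theo:weak}).
\end{itemize}

Several ideas come from other fields. Extrapolating a Taylor series through a zero-free region is Barvinok's interpolation method \cite{barvinok}, in which the coefficients are computed from an explicit model. Expanding a reweighted expectation in cumulants goes back to \cite{zwanzig}, and the coefficients are estimated by simulation in lattice field theory \cite{allton}. Our extrapolation formula is classical in optimal recovery \cite{micchelli,osipenko}. The proof of zero-freeness uses the polymer method \cite{gruber,dobrushin}, with a norm of the type in \cite{israel}. Errors that drop at integer powers of the dimension are known for kernel regression \cite{ghorbani}, for a particular class of estimators and on average over the input.

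Section \ref{sec:abc} defines the ABC approximation and the function $F$. Section \ref{sec:methods} treats non-negative weights and introduces the signed kernel, which is analysed in Section \ref{sec:theory}. Section \ref{sec:examples} gives examples and Section \ref{sec:summary} discusses limitations. Most proofs are deferred to the appendices.

\subsection{Notations}

We write $\|\cdot\|$ for the supremum norm and $\|\cdot\|_2$ for the $\mathbb{L}_2$ norm over the randomness of an algorithm. For a function of $X_{0:n}$, $\E$ without conditioning is the prior expectation. The open unit disc is $\mathbb{D}$, and $[w^l]\varphi$ is the $l$th Taylor coefficient of $\varphi$ at $0$. A \emph{slice} is the set of sites with a given time index. Constants $c,C\in(0,\infty)$ may change from line to line.

\section{ABC Approximation}\label{sec:abc}

\subsection{ABC Smoothing Approximation}

Throughout, $0<\epsilon\leq1/2$. For each site let $I_a\subset[0,1]$ be a closed interval of length $\epsilon$ containing $y_a$. A pseudo-observation $U_a$ is a \emph{hit} if $U_a\in I_a$. Conditioning on a hit at every site gives the approximation of \cite{martin}, with a box as acceptance region:
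$$
\E^\epsilon[v|y_{0:n}]=\frac{\E[v\prod_{a\in\Lambda}G_a(X_a)]}{\E[\prod_{a\in\Lambda}G_a(X_a)]},\qquad
G_a(x)=\frac1\epsilon\int_{I_a}g_a(x,u)\,du .
$$

\subsection{ABC Error}

We use two assumptions, with constants $\rho>1$, $L>0$, $r\geq1$ and $K$.

\begin{hypA}\label{hyp:obs}
For all $a,x,u,u'$, we have $\rho^{-1}\leq g_a(x,u)\leq\rho$ and $|g_a(x,u)-g_a(x,u')|\leq L|u-u'|$.
\end{hypA}

\begin{hypA}\label{hyp:weak}
\begin{enumerate}
\item For a probability measure $\nu$ on $\mathsf{X}$, the law of $X_{0:n}$ has a density with respect to $\nu^{\otimes\Lambda}$ proportional to
$$
\prod_{j=1}^d\Big\{f_{0,j}(x_{0,j})\prod_{p=1}^nf_{p,j}(x_{p-1,j},x_{p,j})\Big\}\exp\Big\{\sum_S\psi_S(x_S)\Big\}.
$$
The $f_{0,j}$ are probability densities, and for $p\geq1$ the $f_{p,j}$ are transition densities with values in $[\rho^{-1},\rho]$. The sum is over non-empty sets of sites contained in at most two consecutive slices.
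\item We have $\sum_{S\ni a}K^{|S|}\|\psi_S\|\leq1$ for every site $a$, where $K\geq K_\star$ and $K_\star=K_\star(\rho)\geq8$ is defined in \eqref{eq:constants}.
\item Each $v_p$ is a finite convex combination of functions of $x_{p-1:p}$ that are bounded by one and depend on at most $r$ sites.
\end{enumerate}
\end{hypA}

The bounds on $f$ and $g$ are those of \cite{martin}, imposed on each coordinate, and $\rho$ may be arbitrarily large. Only the interaction $\psi$ has to be weak. A coordinate may interact with all the others; see Section \ref{sec:examples}.

\subsubsection{Result}

The next theorem is proved in Appendix \ref{app:abc}.

\begin{theorem}\label{theo:abc}
Assume (A\ref{hyp:obs}--\ref{hyp:weak}). There is $C=C(\rho,L,r)$ such that, for all $d$, $n$, $\epsilon$ and $y_{0:n}$,
$$
\big|\E[\V_n|y_{0:n}]-\E^\epsilon[\V_n|y_{0:n}]\big|\leq C(n+1)\epsilon .
$$
\end{theorem}

\begin{rem}
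The tolerance therefore need not shrink as $d$ grows. The difficulty lies in the simulation, since a pseudo-observation hits a whole slice with probability at most $(\rho\epsilon)^d$.
\end{rem}

\subsection{From the Prior to the ABC Smoother}\label{sec:path}

Given a \emph{window} $W\subseteq\Lambda$ and a real function $v$ of $x_{0:n}$, define for $s\in\mathbb{C}$
$$
P(s)=\E\Big[\prod_{a\in W}\{1-s+sG_a(X_a)\}\Big],\qquad
F(s)=\frac1{P(s)}\E\Big[v\prod_{a\in W}\{1-s+sG_a(X_a)\}\Big].
$$
For $s\in[0,1]$, $F(s)$ is the ABC smoothing expectation given the data in $W$, in the model where each observation is replaced by uniform noise with probability $1-s$. In particular $F(0)=\E[v]$, and $F(1)=\E^\epsilon[v|y_{0:n}]$ when $W=\Lambda$.

By a \emph{domain} we mean a bounded, open, convex set $\Omega\subset\mathbb{C}$ that contains $[0,1]$ and is symmetric about the real axis. Let $\sigma:\mathbb{D}\to\Omega$ be the conformal bijection with $\sigma(0)=0$ and $\sigma'(0)>0$. It commutes with complex conjugation, so
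$$
\lambda:=\sigma^{-1}(1)\in(0,1).
$$
For instance, $\lambda=1/R$ for the disc of radius $R>1$ about the origin.

\begin{defin}
The function $v$ is $(\Omega,A)$-regular for the window $W$ if $\|v\|\leq1$, $P$ has no zero in $\Omega$, and $|F|\leq A$ on $\Omega$.
\end{defin}

Regularity is a joint property of $v$, the model and the intervals $I_a$. The following theorem, also proved in Appendix \ref{app:abc}, verifies it under weak interaction. Put
$$
W_{p,k}=\{(q,j)\in\Lambda:\ p-1-k\leq q\leq p+k\}.
$$

\begin{theorem}\label{theo:regular}
Assume (A\ref{hyp:obs}--\ref{hyp:weak}). There are a domain $\Omega_\rho$, depending only on $\rho$, and constants $A\geq1$, $c$, $C$, depending only on $(\rho,r)$, such that the following hold for all $d$, $n$, $\epsilon$, $y_{0:n}$ and $p$.
\begin{enumerate}[(i)]
\item The function $v_p$ is $(\Omega_\rho,A)$-regular for every window.
\item For $v=v_p$, $k\geq0$ and $W=W_{p,k}$, we have $|F(1)-\E^\epsilon[v_p|y_{0:n}]|\leq Ce^{-ck}$.
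\end{enumerate}
\end{theorem}

\section{Simulation-Based Methods}\label{sec:methods}

\subsection{SMC with Non-Negative Weights}

Consider particles $X_p^1,\dots,X_p^N$, $0\leq p\leq n$. Each $X_0^i$ has the law of $X_0$. For $p\geq1$, each particle chooses a parent at time $p-1$, by any rule based on the past, and is then drawn from the state transition started at that parent. For functions $u_p:\mathsf{X}\to[-1,1]$, the coordinate functionals $\V_{n,j}=\sum_pu_p(x_{p,j})$ are estimated by
\begin{equation}
\Xi_{n,j}=\sum_{p=0}^n\sum_{i=1}^N\omega_p^i\,u_p(X^i_{p,j}),\qquad \omega_p^i\geq0,\quad\sum_i\omega_p^i=1. \label{eq:positive}
\end{equation}
The weights may depend on the whole run, the data and the densities, but not on $j$. This covers the smoothers compared in \cite[Section 5.2]{martin}: exact or ABC weights with any non-negative kernel, dynamic or rejection resampling, and forward-only smoothing. If all ABC weights vanish, the run may be continued in any way that preserves this form. We measure the error as in those experiments. The proof is in Appendix \ref{app:lower}.

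\begin{theorem}\label{theo:positive}
Assume (A\ref{hyp:obs}) and part 1 of (A\ref{hyp:weak}), with all $\psi_S=0$. Every estimate \eqref{eq:positive} satisfies
$$
\E\Big[\frac1d\sum_{j=1}^d\big|\Xi_{n,j}-\E[\V_{n,j}|y_{0:n}]\big|\Big]\geq
\frac1d\sum_{j=1}^d\big|\E[\V_{n,j}]-\E[\V_{n,j}|y_{0:n}]\big|-(n+1)\rho\sqrt{\frac{2\log N}{d}} .
$$
\end{theorem}

\begin{rem}
The first term on the right is the error made by ignoring the data. So in these models ordinary ABC does not avoid the exponential cost, whatever its merits for $d\leq10$. The mechanism is the one familiar from \cite{snyder}: among subexponentially many particles, none has moved appreciably towards the data.
\end{rem}

\subsection{ABC with a Signed Kernel}\label{sec:algo}

Fix a domain $\Omega$ and an integer $k\geq0$. For $\varphi$ holomorphic near $0$, set
$$
T_k(\varphi)=\sum_{l=0}^k\big(1-\lambda^{2(k+1-l)}\big)\lambda^l\,[w^l](\varphi\circ\sigma).
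$$
This is a fixed real linear combination of the Taylor coefficients of $\varphi$ up to order $k$. Given a window $W$ with $m$ sites and integers $N,M\geq1$, the algorithm is as follows.

\begin{itemize}
\item 0. Draw independent trajectories $X^1_{0:n},\dots,X^N_{0:n}$ from the prior. Given $X^i_{0:n}$, draw $M$ independent records of pseudo-observations $U^{i,1}_{0:n},\dots,U^{i,M}_{0:n}$.
\item 1. For each $i$ compute, up to order $k$ in $s$,
$$
\Gamma^i(s)=\prod_{a\in W}(1-s+s\Phi_a^i),\qquad \Phi^i_a=\frac1{M\epsilon}\sum_{l=1}^M\mathbb{I}_{I_a}(U_a^{i,l}).
$$
\item 2. Set $\omega^i=T_k\big(\Gamma^i/\sum_{i'=1}^N\Gamma^{i'}\big)$. Return $\Xi_W(v)$, the point of $[-1,1]$ nearest to $\sum_i\omega^iv(X^i_{0:n})$.
\end{itemize}

The weights do not depend on $v$, and computing them takes time linear in $N$. In the basic case $M=1$, let $H^i$ be the number of hits in $W$. Then $\Gamma^i(s)=(1-s)^{m-H^i}(1-s+s/\epsilon)^{H^i}$. Hence $\omega^i$ is a polynomial of degree at most $k$ in $H^i$, with coefficients determined by the first $k$ empirical moments of the hit counts. For $k=1$, with $\bar H$ the average count,
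$$
\omega^i=\frac1N\Big\{1-\lambda^4+(1-\lambda^2)\lambda\sigma'(0)\,\frac{H^i-\bar H}{\epsilon}\Big\}.
$$
A simulation with sufficiently few hits thus receives a negative weight.

For long records we use the same simulations with a sliding window:
\begin{equation}
\Xi_n=\sum_{p=0}^n\Xi_{W_{p,k}}(v_p).\label{eq:sliding}
\end{equation}
This can be computed forward in time with a lag of $k$ steps. The windows contain all $d$ coordinates, so nothing needs to be known about which coordinates interact.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Set-Up}

A \emph{call} returns one draw from the law of $X_0$, from that of $X_p$ given $X_{p-1}=x$, or from that of $Y_p$ given $X_p=x$. An \emph{algorithm with budget $B$} is told $\mathsf{X}$, the data, the intervals, the functional and the class of models. It makes at most $B$ calls, choosing their types, times and inputs $x$ adaptively. It may randomize and compute without restriction. The method of Section \ref{sec:algo} makes $(n+1)N(M+1)$ calls.

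Fix $\rho$, $L$, $n$, $\epsilon$ and a domain $\Omega$, and for each $d$ fix an arbitrary record and intervals. Let $\mathcal{C}_d$ consist of the pairs of an HMM satisfying (A\ref{hyp:obs}) and an additive functional for which $\V_n/(n+1)$ is $(\Omega,1)$-regular for the window $\Lambda$. Assumption (A\ref{hyp:weak}) is not imposed. The bound one is a normalization, since an $(\Omega,A)$-regular function can be divided by $A\geq1$. The minimax error is
$$
\mathcal{R}_d(B)=\inf_{\Xi}\ \sup_{\mathcal{C}_d}\ \frac1{n+1}\big\|\Xi-\E^\epsilon[\V_n|y_{0:n}]\big\|_2,
$$
where the infimum is over algorithms with budget $B$.

\subsection{Results}

We begin with a finite-sample bound, proved in Appendix \ref{app:mc}.

\begin{theorem}\label{theo:mc}
Assume (A\ref{hyp:obs}), and let $v$ be $(\Omega,A)$-regular, with $A\geq1$, for a window $W$ with $m$ sites. There is $C=C(\rho,\Omega)$ such that, for all $k\geq0$ and $N,M\geq1$,
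$$
\|\Xi_W(v)-F(1)\|_2\leq A\Big[\lambda^{k+1}+\frac{C^{k+1}D^{k/2}}{\sqrt N}\Big],\qquad
D=\Big(1+\frac m{k+1}\Big)\Big(1+\frac1{M\epsilon}\Big).
$$
\end{theorem}

The next theorem shows that neither the term $\lambda^{k+1}$ nor the power of the dimension can be improved.

\begin{theorem}\label{theo:exact}
Fix $\rho,L,n,\epsilon,\Omega$ and an integer $k\geq0$. If $B_d/d^k\to\infty$ and $B_d/d^{k+1}\to0$, then
$$
\lim_{d\to\infty}\mathcal{R}_d(B_d)=\lambda^{k+1}.
$$
The limit is attained by the signed kernel of degree $k$, with $M=1$ and $W=\Lambda$.
\end{theorem}

\begin{proof}
For the upper bound use $(n+1)\Xi_\Lambda(\V_n/(n+1))$, and apply Theorem \ref{theo:mc} with $A=1$, $m=(n+1)d$ and $N=\lfloor B_d/(2n+2)\rfloor$. Then $D^k/N\to0$. The lower bound is in Appendix \ref{app:lower}.
\end{proof}

\begin{rem}
Raising the budget from $d^{k+0.01}$ to $d^{k+0.99}$ leaves the limiting minimax error unchanged, whereas crossing an integer power multiplies it by $\lambda$. Resampling, adaptive simulation and fitted surrogate models cannot lower this worst-case limit.
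\end{rem}

For weakly interacting models we obtain bounds for the exact smoother that hold for all $n$ and $d$.

\begin{theorem}\label{theo:weak}
Fix $\rho,L,r$ and $K\geq K_\star(\rho)$. There are positive constants $c,C,\delta_0$, depending only on these, such that the following hold for all $n$, $d$ and $y_{0:n}$.
\begin{enumerate}[(i)]
\item Under (A\ref{hyp:obs}--\ref{hyp:weak}), for all $k,N,M,\epsilon$, the estimate \eqref{eq:sliding} with $\Omega=\Omega_\rho$ satisfies
$$
\big\|\Xi_n-\E[\V_n|y_{0:n}]\big\|_2\leq C(n+1)\Big[\epsilon+e^{-ck}+\frac{\{Cd(1+1/(M\epsilon))\}^{k/2}}{\sqrt N}\Big].
$$
\item Let $\beta=\min\{(1-\rho^{-1})/7,L/64\}$ and $1\leq k\leq d-1$. For every algorithm $\Xi$ with budget at most $\binom{d-1}k$, there are a model and a functional satisfying (A\ref{hyp:obs}--\ref{hyp:weak}) for which
$$
\big\|\Xi-\E[\V_n|y_{0:n}]\big\|_2\geq\frac{n+1}{4K}\Big(\frac\beta K\Big)^k .
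$$
\item Let $B(\delta)$ be the least budget with which some algorithm has $\mathbb{L}_2$ error at most $(n+1)\delta$ for \eqref{eq:target} whenever (A\ref{hyp:obs}--\ref{hyp:weak}) hold. If $\delta\leq\delta_0$ and $d\geq\log^2(1/\delta)$, then
$$
d^{\,c\log(1/\delta)}\leq B(\delta)\leq(n+1)\,d^{\,C\log(1/\delta)} .
$$
\end{enumerate}
\end{theorem}

\begin{proof}
The window $W_{p,k}$ has at most $2(k+1)d$ sites, so $D\leq3d(1+1/(M\epsilon))$. Part (i) follows by applying Theorems \ref{theo:regular} and \ref{theo:mc} to each $v_p$, summing over $p$, and adding the bound of Theorem \ref{theo:abc}. Part (ii) is proved in Appendix \ref{app:lower}.

For (iii), take $\delta_0\leq e^{-4}$, so that $d\geq16$. With $c$ and $C\geq1$ as in (i), choose
$$
\epsilon=\frac{\delta}{3C},\qquad M=\lceil1/\epsilon\rceil,\qquad k=\lceil c^{-1}\log(1/\epsilon)\rceil,\qquad N=\lceil\epsilon^{-2}(2Cd)^k\rceil .
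$$
The error is then at most $(n+1)\delta$, and $N(M+1)\leq d^{O(\log(1/\delta))}$. For the lower bound, let $k$ be the largest integer with $(\beta/K)^k>4K\delta$. If $\delta_0$ is small enough, then $c\log(1/\delta)\leq k\leq\log(1/\delta)\leq\sqrt d$ for some $c>0$. By (ii), $B(\delta)>\binom{d-1}k\geq(\sqrt d/2)^k\geq d^{k/4}$.
\end{proof}

\begin{rem}
The cost is polynomial in $d$ at each fixed accuracy, and no algorithm is polynomial in $d$ and $1/\delta$ jointly on this class, however large $K$ is. The two minimax lower bounds remain true if the $g_a$ are revealed to the algorithm. They do rely on the dynamics being available only through simulation, and on dense interactions within a slice. They make no claim about a model with a known transition density or a sparse graph.
\end{rem}

\section{Examples}\label{sec:examples}

We give three kinds of dynamics that satisfy parts 1 and 2 of (A\ref{hyp:weak}). In each, $X_0$ has independent coordinates.

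\emph{Independent coordinates.} Here $\psi=0$, which is the product structure of the experiments in \cite{martin}, although their transition density does not satisfy our two-sided bounds. Theorem \ref{theo:positive} and Theorem \ref{theo:weak}(i) both apply. Consider records for which the prior mean has error of order $n+1$ on average over the coordinates. Halving that error takes $e^{cd}$ particles with estimates of the form \eqref{eq:positive}, and $d^{O(1)}$ with the signed kernel.

\emph{An unknown sparse graph.} Let the transition density be $\prod_j\tilde f_j(x_{\mathcal{N}(j)},x'_j)$, as in \cite{rvh,finke}. Suppose that $j\in\mathcal{N}(j)$, that $|\mathcal{N}(j)|\leq\Delta$, and that each coordinate belongs to at most $\Delta$ of the sets $\mathcal{N}(j)$. It suffices that $|\log\{\tilde f_j/f_{p,j}\}|\leq K^{-\Delta-1}/(\Delta+1)$ for densities $f_{p,j}$ as in (A\ref{hyp:weak}), because each site enters at most $\Delta+1$ such terms.

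\emph{A dense network.} Let $\nu$ be uniform on $\{-1,1\}$ and let the transition density be
$$
\prod_{j=1}^d\Big\{1+\alpha x_jx_j'+x_j'\sum_{j'\neq j}J_{jj'}x_{j'}\Big\},\qquad|\alpha|\leq1-\rho^{-1},
$$
where the row and column sums of $(|J_{jj'}|)$ are at most $\gamma$. Factor out $1+\alpha x_jx_j'$ and expand the logarithm of what remains. Terms of order $l$ involve at most $l+2$ sites, and the sum in part 2 of (A\ref{hyp:weak}) is at most $\sum_{l\geq1}l^{-1}(l+2)K^{l+2}(\rho\gamma)^l$. This is at most one if $\gamma\leq1/(4\rho K^3)$. When $J_{jj'}=\pm\gamma/d$, every neighbourhood contains all $d$ coordinates, and the bounds of \cite{rvh,finke} no longer give a cost polynomial in $d$.

\section{Summary}\label{sec:summary}

ABC with one weight for all coordinates can have a cost polynomial in the dimension, under regularity or weak interaction, provided that the kernel may take negative values. On the regular class, a polynomial in the hit count attains the limiting minimax error among all simulation algorithms.

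These are results about complexity, and we have not tested the method numerically. The domain $\Omega_\rho$ supplied by our proof is thin. Its $\lambda$ is very close to one, so the exponent in the upper bound of Theorem \ref{theo:weak}(iii) is very large. We have determined only the order of the optimal exponent under (A\ref{hyp:weak}). Practical use would require a way of choosing $\Omega$ and $k$ from the simulations.

\appendix

\section{Monte Carlo Error}\label{app:mc}

Fix $\kappa\in(0,1/(2\rho)]$ such that $\{|s|<\kappa\}\subset\Omega$, and put $R_1=\sup_{s\in\Omega}|s|$.

\begin{proof}[Proof of Theorem \ref{theo:mc}]
Write $v^i=v(X^i_{0:n})$ and $\widehat F=\sum_iv^i\Gamma^i/\sum_i\Gamma^i$, so that $\sum_i\omega^iv^i=T_k(\widehat F)$. Define on $\Omega$
$$
\Delta_1=\frac1N\sum_{i=1}^N\frac{\Gamma^i}P-1,\qquad
\Delta_2=\frac1N\sum_{i=1}^N(v^i-F)\frac{\Gamma^i}P,\qquad\text{so that}\qquad
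\widehat F-F=\frac{\Delta_2}{1+\Delta_1}.
$$
Given $X^i_{0:n}$, the $\Phi^i_a$ are independent with means $G_a(X_a^i)$. Therefore $\Delta_1(s)$ and $\Delta_2(s)$ are averages of $N$ independent centred variables.

Let $R_0=\kappa/(8\sqrt D)$. On the circle $|s|=2R_0$, Lemma \ref{lem:second} gives $\E|\Gamma^i/P|^2\leq e^{7(k+1)/16}\leq2^{k+1}$. By Cauchy's formula, $\Delta_l^*:=\sup_{|s|\leq R_0}|\Delta_l(s)|$ is at most twice the average of $|\Delta_l|$ over that circle. Since $|v^i-F|\leq2A$,
$$
\|\Delta_1^*\|_2\leq\xi,\qquad\|\Delta_2^*\|_2\leq2A\xi,\qquad\xi:=2\sqrt{2^{k+1}/N}.
$$

On the event $\{\Delta_1^*\leq1/2\}$, the function $\widehat F-F$ is holomorphic and bounded by $2\Delta_2^*$ for $|s|\leq R_0$. Schwarz's lemma gives $|\sigma(w)|\leq R_1|w|$, so the same bound holds for $(\widehat F-F)\circ\sigma$ on $|w|\leq R_0/R_1$. Cauchy's estimates and $R_1/R_0\geq2$ yield
$$
|T_k(\widehat F-F)|\leq2\Delta_2^*\sum_{l=0}^k(R_1/R_0)^l\leq4\Delta_2^*(R_1/R_0)^k .
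$$
By Lemma \ref{lem:recovery}, $|T_k(F)-F(1)|\leq A\lambda^{k+1}$. As $F(1)\in[-1,1]$, the projection in step 2 cannot increase the error. The complementary event has probability at most $4\xi^2$, and on it the error is at most $2$. Altogether
$$
\|\Xi_W(v)-F(1)\|_2\leq A\lambda^{k+1}+8A\xi\big(8R_1\sqrt D/\kappa\big)^k+4\xi,
$$
which has the stated form.
\end{proof}

\subsection{Technical Results}

The first lemma is classical \cite{micchelli,osipenko}; we include its short proof.

\begin{lem}\label{lem:recovery}
If $\varphi$ is holomorphic and bounded by $A$ on $\Omega$, then $|\varphi(1)-T_k(\varphi)|\leq A\lambda^{k+1}$.
\end{lem}

\begin{proof}
Write $\varphi(\sigma(w))=\sum_lc_lw^l$. Since $\varphi(1)=\sum_lc_l\lambda^l$,
$$
\varphi(1)-T_k(\varphi)=\lambda^{k+1}\sum_{l\geq0}c_l\lambda^{|l-k-1|}
=\lambda^{k+1}\lim_{u\uparrow1}\int_0^{2\pi}\varphi(\sigma(ue^{\mathrm{i}t}))\,e^{-\mathrm{i}(k+1)t}\,\mathcal{P}(t)\,\frac{dt}{2\pi},
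$$
where $\mathcal{P}(t)=\sum_{l\in\mathbb{Z}}\lambda^{|l|}e^{\mathrm{i}lt}$. This is the Poisson kernel, which is positive and has mean one.
\end{proof}

\begin{lem}\label{lem:second}
Assume (A\ref{hyp:obs}) and that $P$ has no zero in $\Omega$. With $\varsigma=1+1/(M\epsilon)$,
$$
\E|\Gamma^i(s)/P(s)|^2\leq\exp\{7m\varsigma|s|^2/\kappa^2\}\qquad\text{for }|s|\leq\kappa/4 .
$$
\end{lem}

\begin{proof}
Drop the index $i$ and let $t=2\,\mathrm{Re}\,s$. We have $|G_a-1|\leq\rho$, so $1+t(G_a-1)\geq1/2$. Also $\mathrm{Var}(\Phi_a|X_{0:n})\leq\rho/(M\epsilon)$. Hence
$$
\E\big[|1+s(\Phi_a-1)|^2\,\big|\,X_{0:n}\big]\leq1+t(G_a-1)+\rho^2\varsigma|s|^2\leq\{1+t(G_a-1)\}e^{2\rho^2\varsigma|s|^2}.
$$
Multiplying over $a\in W$ and taking expectations gives $\E|\Gamma(s)|^2\leq P(t)e^{2\rho^2m\varsigma|s|^2}$.

Now $P(z)=\prod_l(1-z/z_l)$, with at most $m$ roots, all of modulus at least $\kappa$. Since $|\log(1-u)+u|\leq|u|^2$ for $|u|\leq1/2$, and $P'(0)$ is real,
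$$
\big|\log|P(z)|-P'(0)\,\mathrm{Re}\,z\big|\leq m|z|^2/\kappa^2\qquad\text{for }|z|\leq\kappa/2 .
$$
Apply this at $z=t$ and at $z=s$. The linear terms cancel in $\log P(t)-2\log|P(s)|$, which is therefore at most $6m|s|^2/\kappa^2$. Finally, $2\rho^2\leq\kappa^{-2}$ and $\varsigma\geq1$.
\end{proof}

\section{ABC Error and Regularity}\label{app:abc}

Put $\theta=1-\rho^{-2}$, $b=\theta^{-1/4}>1$ and $\tau=\min\{1,b-1\}$. Let $\iota$ be the largest number in $(0,1]$ with $4\iota e^2\sum_{l\geq1}(l+1)\theta^{l/2}\leq\tau$, and set
\begin{equation}
K_0=\frac{2eb^2}{\iota\tau},\qquad K_\star=8K_0,\qquad\eta=\frac1{4K_0},\qquad A=2K_0^r.\label{eq:constants}
\end{equation}
Let $(\phi_a)$ be real functions on $\mathsf{X}$, bounded above and below by positive constants, and let $(h_a)$ be complex functions with $\|h_a\|\leq\eta$. Define
\begin{equation}
\langle v\rangle_{\phi,h}=\frac{\E[v\prod_{a\in\Lambda}\phi_a(X_a)\{1+h_a(X_a)\}]}{\E[\prod_{a\in\Lambda}\phi_a(X_a)\{1+h_a(X_a)\}]}.\label{eq:bracket}
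\end{equation}
Both theorems of Section \ref{sec:abc} follow from the bounds on this ratio in Lemma \ref{lem:polymer}.

\begin{proof}[Proof of Theorem \ref{theo:abc}]
Take $\phi_a=g_a(\cdot,y_a)$ and $h_a=z(G_a/\phi_a-1)$. By (A\ref{hyp:obs}), $\|h_a\|\leq\rho L\epsilon|z|$. So $z\mapsto\langle v_p\rangle_{\phi,h}$ is holomorphic and bounded by $A$ for $|z|<R:=\eta/(\rho L\epsilon)$. Its values at $0$ and $1$ are $\E[v_p|y_{0:n}]$ and $\E^\epsilon[v_p|y_{0:n}]$. If $R>1$, Schwarz's lemma bounds their difference by $2A/R$. If $R\leq1$, that bound is trivial. Sum over $p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:regular}]
Let $\Omega_\rho$ be the set of $s=s_0+z$ with $s_0\in[0,1]$ and $|z|<\eta/\rho^2$. For $a\in W$ write $1-s+sG_a=\phi_a(1+h_a)$, where $\phi_a=1-s_0+s_0G_a\geq\rho^{-1}$ and $h_a=z(G_a-1)/\phi_a$. Then $\|h_a\|\leq\eta$. Outside $W$ take $\phi_a=1$ and $h_a=0$. Lemma \ref{lem:polymer} gives (i).

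For (ii), choose an integer $J$ with $\rho^{1/J}-1\leq\eta$. Keep the functions $G_a$ inside $W_{p,k}$, and use $G_a^{l/J}$ outside, for $l=0,\dots,J$. The corresponding expectations of $v_p$ lead from $F(1)$ to $\E^\epsilon[v_p|y_{0:n}]$. Each step is a perturbation $h_a=G_a^{1/J}-1$ outside the window, so the total change is at most $2JAb^{-(k+1)}$.
\end{proof}

\subsection{Technical Result}

\begin{lem}\label{lem:polymer}
Assume (A\ref{hyp:weak}). The denominator in \eqref{eq:bracket} is non-zero, and $|\langle v_p\rangle_{\phi,h}|\leq A$. If $h_a=0$ for all $a\in W_{p,k}$, then
$$
|\langle v_p\rangle_{\phi,h}-\langle v_p\rangle_{\phi,0}|\leq2Ab^{-(k+1)} .
$$
\end{lem}

\begin{proof}
By linearity, we may suppose that $v_p$ depends only on a non-empty set $S_0$ of at most $r$ sites at times $p-1$ and $p$.

\emph{Step 1: a product reference law.} Let $\mu$ be the law obtained by deleting the $\psi_S$ from the density in (A\ref{hyp:weak}), multiplying by $\prod_a\phi_a$ and normalizing. Under $\mu$ the coordinates are independent Markov chains. Their transitions are proportional to $f_{q,j}(x,x')u(x')\nu(dx')$ for positive bounded functions $u$, and so dominate $\rho^{-2}u(x')\nu(dx')/\nu(u)$. Each step therefore contracts total variation distance by the factor $\theta$. Let $\pi_a$ be the marginal of $\mu$ at $a$. A \emph{link} $\ell$ is a pair $a=(q,j)$, $a'=(q',j)$ with $q<q'$, and its length is $|\ell|=q'-q$. The transition from $a$ to $a'$ equals $\pi_{a'}+Q_\ell(x_a,\cdot)$, where the signed measure $Q_\ell(x_a,\cdot)$ has total absolute mass at most $2\theta^{|\ell|}$.

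Introduce \emph{factors} $\varphi_\alpha$ with supports $S_\alpha$. They are the functions $e^{\psi_S}-1$ with support $S$, the functions $h_a$ with support $\{a\}$, and $zv_p$ with support $S_0$, where $|z|\leq1/A$. Since $\|e^{\psi_S}-1\|\leq2\|\psi_S\|$, for every site $a$ we have
\begin{equation}
\sum_{\alpha:\,a\in S_\alpha}K_0^{|S_\alpha|}\|\varphi_\alpha\|\leq\frac14+\frac14+\frac12=1.\label{eq:budget}
\end{equation}
Let $Z=\mu(\prod_\alpha(1+\varphi_\alpha))$. Up to a positive constant, $Z$ is the denominator of $\langle v_p\rangle_{\phi,h}$ plus $z$ times its numerator.

\emph{Step 2: expansion.} Expand the product as a sum over sets $\mathcal{A}$ of factors, and call the sites of $\bigcup_{\alpha\in\mathcal{A}}S_\alpha$ \emph{marked}. In the joint law of the marked sites, write each transition between successive marked sites of a coordinate as $\pi_{a'}+Q_\ell$, and expand again. The terms are indexed by pairs $\gamma=(\mathcal{A},\mathcal{L})$, where $\mathcal{L}$ is a set of links between successive marked sites. The value of such a term is
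$$
\zeta(\gamma)=\int\prod_{\alpha\in\mathcal{A}}\varphi_\alpha\prod_{\ell=(a,a')\in\mathcal{L}}Q_\ell(x_a,dx_{a'})\prod_a\pi_a(dx_a),
$$
the last product being over marked sites that are not the later end of a link in $\mathcal{L}$. Let $\bar\gamma$ consist of the marked sites and the sites lying between the ends of a link in $\mathcal{L}$.

Refer to factors and links as \emph{bonds}. The vertex set $V(o)$ of a bond $o$ is the support of the factor, or the two ends of the link. Call $\gamma$ a \emph{polymer} if its bonds form a non-empty connected hypergraph. The value $\zeta$ is multiplicative over connected components. The components have disjoint sets $\bar\gamma$, because no marked site lies strictly inside a link. Conversely, the union of polymers with disjoint sets $\bar\gamma$ is a term of the expansion. Hence
\begin{equation}
Z=\sum_{\{\gamma_1,\dots,\gamma_l\}}\zeta(\gamma_1)\cdots\zeta(\gamma_l),\label{eq:gas}
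\end{equation}
summed over all such disjoint families of polymers, including the empty family.

\emph{Step 3: summing over polymers.} We claim that, for every site $a$,
\begin{equation}
\sum_{\gamma\text{ polymer}:\ a\in\bar\gamma}|\zeta(\gamma)|\,b^{2|\bar\gamma|}\leq b-1.\label{eq:kp}
\end{equation}
Give the bonds the weights $t_\alpha=(b^2/\iota)^{|S_\alpha|}\|\varphi_\alpha\|$ and $t_\ell=2\iota\theta^{|\ell|/2}$. We have $|\bar\gamma|\leq\sum_{\mathcal{A}}|S_\alpha|+\sum_{\mathcal{L}}|\ell|$ and $|\mathcal{L}|\leq\sum_{\mathcal{A}}|S_\alpha|$. So the summand in \eqref{eq:kp} is at most the product of the weights of the bonds of $\gamma$. Say that a bond \emph{covers} its vertices and, if it is a link, the sites between them. At most $l+1$ links of length $l$ cover $a$. By \eqref{eq:constants} and \eqref{eq:budget},
\begin{equation}
\sum_{o\text{ covers }a}t_o\,e^{|V(o)|}\leq\frac\tau2+2\iota e^2\sum_{l\geq1}(l+1)\theta^{l/2}\leq\tau.\label{eq:cover}
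\end{equation}

Let $\Sigma_l(a)$ be one plus the total weight of the non-empty connected sets of at most $l$ bonds that have $a$ as a vertex. From such a set, remove the bonds that have $a$ as a vertex. The remaining components are vertex-disjoint, and each contains another vertex of a removed bond. Assigning each component to one such bond and vertex shows that
$$
\Sigma_l(a)\leq\prod_{o:\,a\in V(o)}\Big(1+t_o\prod_{a'\in V(o)\setminus\{a\}}\Sigma_{l-1}(a')\Big).
$$
Starting from $\Sigma_0=1$, induction and \eqref{eq:cover} give $\Sigma_l\leq e^\tau\leq e$. Removing a single bond $o$ in the same way, we see that the connected sets containing $o$ have total weight at most $t_oe^{|V(o)|}$. Every polymer in \eqref{eq:kp} contains a bond that covers $a$, so \eqref{eq:cover} proves the claim.

\emph{Step 4: absence of zeros.} We use the induction of \cite{dobrushin}. Let $\zeta'$ be any complex weights with $|\zeta'(\gamma)|\leq|\zeta(\gamma)|b^{|\bar\gamma|}$. For $E\subseteq\Lambda$, let $Z'_E$ be the sum \eqref{eq:gas} with weights $\zeta'$, restricted to polymers with $\bar\gamma\subseteq E$. We show by induction on $|E|$ that $|Z'_{E\setminus\{a\}}|\leq b|Z'_E|$ for all $a\in E$. Indeed,
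$$
Z'_E=Z'_{E\setminus\{a\}}+\sum_{\gamma:\,a\in\bar\gamma\subseteq E}\zeta'(\gamma)Z'_{E\setminus\bar\gamma},
$$
and the induction hypothesis gives $|Z'_{E\setminus\bar\gamma}|\leq b^{|\bar\gamma|-1}|Z'_{E\setminus\{a\}}|$. By \eqref{eq:kp}, the last sum has modulus at most $(1-1/b)|Z'_{E\setminus\{a\}}|$, which completes the induction. Since $Z'_\emptyset=1$, it follows that $Z'_\Lambda\neq0$.

\emph{Step 5: the two bounds.} Let $\chi(q,j)=\max\{q-p,\,p-1-q,\,0\}$, so that $W_{p,k}=\{\chi\leq k\}$ and $\chi=0$ on $S_0$. For a polymer, $\chi(\bar\gamma)$ is an interval of integers, because each factor lies in at most two consecutive slices. For $w=(w_0,\dots,w_k)$ with all $|w_l|\leq b$, multiply $\zeta(\gamma)$ by the product of those $w_l$ for which $\{l,l+1\}\subseteq\chi(\bar\gamma)$. There are at most $|\bar\gamma|$ of them, so by Step 4 the resulting sum $Z_h(w,z)$ does not vanish. It is affine in $z$, so we may write
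$$
Z_h(w,z)=Z_h(w,0)\{1+z\Psi_h(w)\},
$$
with $\Psi_h$ holomorphic in $w$. As this is non-zero for all $|z|\leq1/A$, we have $|\Psi_h(w)|\leq A$. Taking $w=(1,\dots,1)$, where $\Psi_h=\langle v_p\rangle_{\phi,h}$, proves the first two assertions.

Now let $h$ vanish on $W_{p,k}$. If $w_l=0$, then $Z_h$ is the product of a sum over polymers in $\{\chi\leq l\}$ and a sum over polymers in $\{\chi>l\}$. The first is the same for $h$ as for $0$, and the second does not involve $z$. Thus $\Psi_h-\Psi_0$ vanishes whenever some $w_l$ does. The function $(\Psi_h-\Psi_0)/\prod_lw_l$ is therefore holomorphic, and the maximum principle bounds it by $2Ab^{-(k+1)}$. Evaluate it at $(1,\dots,1)$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{theo:positive}]
Let $s_j$ be the sign of $\E[\V_{n,j}|y_{0:n}]-\E[\V_{n,j}]$, and put $\varphi_p(x)=d^{-1}\sum_js_ju_p(x_j)$. Bound each absolute error from below by $s_j(\E[\V_{n,j}|y_{0:n}]-\Xi_{n,j})$. Since the weights are probability vectors, it then suffices to show that
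\begin{equation}
\E\Big[\max_i\varphi_p(X_p^i)\Big]-\E[\varphi_p(X_p)]\leq\rho\sqrt{2\log N/d}.\label{eq:max}
\end{equation}
Let $\varphi_{q,p}(x)=\E[\varphi_p(X_p)|X_q=x]$ and $\alpha=1-\rho^{-1}$. Because the transition densities are at least $\rho^{-1}$, the function $\varphi_{q,p}$ is an average of $d$ functions of one coordinate each, with oscillations at most $2\alpha^{p-q}$. Let $D_q^i$ be $\varphi_{q,p}(X_q^i)$ minus the value of $\varphi_{q-1,p}$ at the parent of $X_q^i$; for $q=0$ subtract $\E[\varphi_p(X_p)]$ instead. Telescoping along ancestral lines bounds the left side of \eqref{eq:max} by $\sum_{q\leq p}\E[\max_iD_q^i]$. Given the parent, $D^i_q$ is an average of $d$ independent centred variables, so Hoeffding's lemma gives $\E[e^{tD_q^i}]\leq\exp\{t^2\alpha^{2(p-q)}/(2d)\}$. Therefore $\E[\max_iD_q^i]\leq\alpha^{p-q}\sqrt{2\log N/d}$. Summing over $q$ gives \eqref{eq:max}.
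\end{proof}

The two minimax bounds use the same construction. Let $\mathsf{X}=\{-1,1\}$ and let $\beta$ be as in Theorem \ref{theo:weak}(ii). Since $\epsilon\leq1/2$, the set $[0,1]\setminus I_a$ contains an open interval of length $1/4$. Let $t_a$ be the symmetric tent function on that interval with integral one; it has height $8$ and slope $64$. Set
$$
g_{p,1}\equiv1,\qquad g_a(x,u)=1+\beta x\{1-t_a(u)\}\quad\text{for }a=(p,j),\ j\geq2 .
$$
Then (A\ref{hyp:obs}) holds, and $G_a(x)=g_a(x,y_a)=1+\beta x$ for $j\geq2$. In particular the exact and ABC smoothers coincide.

For $x\in\{-1,1\}^d$, let $\Pi_l(x)$ be the average of $\prod_{j\in S}x_j$ over the subsets $S\subseteq\{2,\dots,d\}$ of size $l$. To a real polynomial $Q(s)=\sum_lc_ls^l$ of degree less than $d$, associate
$$
h_Q=\sum_lc_l\beta^{-l}\Pi_l .
$$
If $\|h_Q\|\leq1$, define two models $\mathsf{M}_\pm(Q)$ in which $X_0,\dots,X_n$ are independent, with density $1\pm x_1h_Q(x)$ relative to the uniform law. In both, take $v_p=x_{p,1}$. Lemma \ref{lem:two} below computes $F$ for these models and bounds the error of any algorithm.

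\begin{proof}[Proof of the lower bound in Theorem \ref{theo:exact}]
We use two classical facts \cite[Chapters 14 and 20]{rudin}. A conformal map from a bounded convex domain onto $\mathbb{D}$ extends to a homeomorphism of the closures. By Mergelyan's theorem, if a compact set in $\mathbb{C}$ has connected complement, then every function continuous on it and holomorphic in its interior is a uniform limit of polynomials.

The compact set $\mathsf{K}=\overline\Omega\cup[-1/\beta,1/\beta]$ is star-shaped, so its complement is connected, and its interior is $\Omega$. The map $\sigma^{-1}$ takes the values $\pm1$ at the two real boundary points of $\Omega$. Extend it by these constants to a continuous function $\varphi$ on $\mathsf{K}$, so that $|\varphi|\leq1$. Apply Mergelyan's theorem to $\varphi(s)/s$ and multiply by $s$. This gives polynomials $\varphi_l\to\varphi$ uniformly on $\mathsf{K}$, with $\varphi_l(0)=0$. By averaging $\varphi_l(s)$ with $\overline{\varphi_l(\bar s)}$, we may take their coefficients to be real. Given $\xi>0$, choose $u<1$ close to one and then $l$ large. The polynomial $Q=(u\varphi_l)^{k+1}$ does not depend on $d$, is divisible by $s^{k+1}$, and satisfies
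$$
\sup_{\mathsf{K}}|Q|<1,\qquad Q(1)\geq\lambda^{k+1}-\xi .
$$

Let $\bar x$ be the average of $x_2,\dots,x_d$. Comparing sampling with and without replacement gives $|\Pi_l(x)-\bar x^l|\leq l(l-1)/(d-1)$. Hence $h_Q(x)=Q(\bar x/\beta)+O(1/d)$ uniformly in $x$, and $\|h_Q\|\leq1$ for large $d$. By Lemma \ref{lem:two}, both models $\mathsf{M}_\pm(Q)$ then belong to $\mathcal{C}_d$. Since $c_0=\dots=c_k=0$, the quantity $J_d(Q)$ in that lemma is $O(d^{-k-1})$, so $B_dJ_d(Q)\to0$. It follows that $\liminf_d\mathcal{R}_d(B_d)\geq\lambda^{k+1}-\xi$, and $\xi$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:weak}(ii)]
Use the construction with any $\epsilon\leq1/2$. Let $\vartheta=K^{-k-1}/2$ and $Q(s)=\vartheta\beta^ks^k$, so that $h_Q=\vartheta\Pi_k$. For a function $\sum_Sc_S\prod_{j\in S}x_j$ on $\{-1,1\}^d$, the norm $\sum_SK^{|S|}|c_S|$ is submultiplicative. The function $\vartheta x_1\Pi_k$ has norm $1/2$, so $\log(1\pm\vartheta x_1\Pi_k)$ has norm at most $\sum_{l\geq1}2^{-l}/l<1$. Take its non-constant monomials as the $\psi_S$ in each slice, with $\nu$ uniform and all $f_{p,j}\equiv1$. This verifies (A\ref{hyp:weak}) for both models. If $B\leq\binom{d-1}k$, then $2BJ_d(Q)\leq2\vartheta^2\leq1/4$. Lemma \ref{lem:two} now gives an error of at least $(n+1)\vartheta\beta^k/2$, as claimed.
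\end{proof}

\subsection{Technical Result}

\begin{lem}\label{lem:two}
Suppose that $\|h_Q\|\leq1$. In the model $\mathsf{M}_\pm(Q)$, with $W=\Lambda$ and $v=\V_n/(n+1)$, we have $P\equiv1$ and $F=\pm Q$. For every algorithm $\Xi$ with budget $B$, in at least one of the two models,
$$
\frac{\|\Xi-\E[\V_n|y_{0:n}]\|_2}{n+1}\geq|Q(1)|\Big(1-\sqrt{2BJ_d(Q)}\Big),\qquad
J_d(Q)=\sum_l c_l^2\beta^{-2l}\binom{d-1}l^{-1}.
$$
\end{lem}

\begin{proof}
Let $\E_0$ denote expectation under the uniform law on $\{-1,1\}^d$. In both models the $X_{p,j}$ with $j\geq2$ are independent and uniform, and $1-s+sG_{p,j}(x)=1+s\beta x$. Hence $P\equiv1$. Moreover $\E_0[\Pi_l\prod_{j\geq2}(1+s\beta x_j)]=(s\beta)^l$, which gives $F=\pm Q$. The two targets are therefore $\pm t$, where $t=(n+1)Q(1)$.

The rest is Le Cam's two-point argument. Let $\mathbb{P}_\pm$ be the laws of the entire run of the algorithm in the two models, and let $\mathbb{P}_0$ be its law when $h_Q$ is replaced by $0$. Calls to the observation simulator have the same conditional law in all three. The output of a call to the state simulator has density $1\pm x_1h_Q$, whatever the input. Its relative entropy with respect to the uniform law is at most $\E_0[h_Q^2]$, which equals $J_d(Q)$ because distinct monomials are orthogonal. The chain rule gives $\mathrm{KL}(\mathbb{P}_\pm\|\mathbb{P}_0)\leq BJ_d(Q)$. By Pinsker's inequality and the triangle inequality, $\|\mathbb{P}_+-\mathbb{P}_-\|_{TV}\leq\sqrt{2BJ_d(Q)}$. Finally, $|\Xi-t|+|\Xi+t|\geq2|t|$ implies
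$$
\E_+|\Xi-t|+\E_-|\Xi+t|\geq2|t|\big(1-\|\mathbb{P}_+-\mathbb{P}_-\|_{TV}\big).
$$
One of the two terms on the left is at least half of the right side, and the $\mathbb{L}_2$ norm dominates the $\mathbb{L}_1$ norm.
\end{proof}

\end{document}
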